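# On the Power of Many Rounds of Adaptivity for ε-Best Arm Identification in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the minimax sample complexity of $\varepsilon$-best arm identification on an action set $\mathcal X\subset\mathbb R^d$ depends on the number $R$ of batches in which samples are collected. Maiti, Xu and Jamieson (2026) exhibited a set on which adaptive sampling beats one batch by a factor $\Omega(\sqrt d/\log d)$ at constant confidence. On their set, a second batch already removes the polynomial gap.

We show that the separation survives far more adaptivity. For every $R$, we construct a set on which adaptive sampling beats all $R$-batch algorithms by a factor $\Omega(\sqrt d/R^2)$. For fixed $R$ this is the largest possible order, and a single additional batch can gain all of it up to logarithms.

We then consider many batches. Every adaptive algorithm can be simulated exactly in $R$ batches with $O(1+d/R)$ times as many samples. For $R\ge d^{8/9}$ we prove that this factor is necessary, up to the fourth power of its logarithm. The gap remains polynomial whenever $R\le d^{1-\Omega(1)}$, although our bounds do not match for intermediate $R$. The results extend to arbitrarily small error probabilities.

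## 1 Introduction

Many experiments run in stages. Measurements within a stage are made in parallel, and their outcomes inform the design of the next stage. A fixed design has one stage, while a fully sequential design has one stage per measurement. In several bandit problems a handful of stages is nearly as good as full sequentiality (Agarwal et al., 2017; Gao et al., 2019; Ruan et al., 2021). We examine whether this holds for pure exploration on an arbitrary linear action set.

A learner knows a compact set $\mathcal X$ spanning $\mathbb R^d$, and the reward vector $\theta\in\mathbb R^d$ is unknown. Pulling $x_t\in\mathcal X$ returns $y_t=\langle x_t,\theta\rangle+\eta_t$, with independent standard Gaussian noise. An algorithm is $(\varepsilon,\delta)$-PAC if, for every $\theta$, its output is within $\varepsilon$ of the best value with probability at least $1-\delta$.

Maiti et al. (2026, Theorem 7) proved that adaptivity can help polynomially in this problem. Their action set is a union of Euclidean balls. Their algorithm selects a good ball by estimating norms and then explores that ball. Since norms can be estimated in one batch (Meisami, 2026), two batches are optimal on this set up to logarithms. This leads to the following question.

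> *Do a few batches capture the benefit of adaptivity on every action set? If not, how many more samples can an algorithm with $R$ batches need?*

### 1.1 Notations

Throughout, $d\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/20]$. We write
$$\Delta:=\log(1/\delta),\qquad D:=1+d/\Delta,\qquad h_{\mathcal X}(\theta):=\max_{x\in\mathcal X}\langle x,\theta\rangle .$$
Norms are Euclidean unless indicated, and $\theta_B$ is the restriction of $\theta$ to a set $B$ of coordinates. The letters $c,C$ denote positive absolute constants.

An *$R$-batch algorithm* submits at most $R$ lists of arms and sees the rewards after each list. The length and contents of a list may depend on earlier rewards and on private randomness. Let $N_R=N_R(\mathcal X,\varepsilon,\delta)$ be the least $N$ such that some $(\varepsilon,\delta)$-PAC $R$-batch algorithm never uses more than $N$ samples. Define $N_\infty$ in the same way with no limit on batches. We study the largest gap
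$$G(d,R,\delta):=\sup_{\mathcal X,\ \varepsilon}\ N_R/N_\infty\ \ge 1 .$$

We use three known results.

- **(F1)** (Maiti et al., 2026, Theorem 1.) $N_1\le C(d\Delta+w(\mathcal X)^2)/\varepsilon^2$. Here $w(\mathcal X):=\inf_\lambda\mathbb E\,h_{\mathcal X}(A(\lambda)^{-1/2}g)$, where $g\sim\mathcal N(0,I_d)$, $\lambda$ ranges over distributions on $\mathcal X$, and $A(\lambda):=\mathbb E_{x\sim\lambda}xx^\top$.
- **(F2)** (Maiti et al., 2026, Theorem 2.) $N_\infty\ge c\,d\Delta/\varepsilon^2$.
- **(F3)** Suppose the arms form the unit ball of $\mathbb R^m$. Then $\|\theta\|$ can be estimated within $\varepsilon$, with error probability $\delta$, from $O(m\Delta/\varepsilon^2)$ adaptive samples (Maiti et al., 2026, Theorem 8). For $m\ge800$, one randomized batch of $O(m\log(m)\Delta/\varepsilon^2)$ samples suffices (Meisami, 2026, Theorem 3).

### 1.2 Our Contributions and Techniques

**Theorem 1.** *Let $R\ge1$ and $L:=\min\{D^{1/9},\,1+d/R\}$. Then*
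$$c\,\max\left\{\frac{\sqrt D}{R^2},\ \frac{L}{\log^4(2L)}\right\}\ \le\ G(d,R,\delta)\ \le\ C\,\min\left\{\sqrt D,\ 1+\frac dR\right\}.$$

Table 1 lists the resulting bounds. They are sharp for every fixed $R$, and sharp up to a logarithmic factor for $R\ge d/D^{1/9}$. In particular, the gap is bounded if and only if $R+\log(1/\delta)=\Omega(d)$.

*Table 1: Bounds on $G$ for constant $\delta$, up to constant factors.*

| Batches | Lower bound | Upper bound |
|---|---|---|
| $R=1$ (Maiti et al., 2026) | $\sqrt d/\log d$ | $d$ |
| any fixed $R$ | $\sqrt d$ | $\sqrt d$ |
| $R\le d^{8/9}$ | $\max\{\sqrt d/R^2,\ d^{1/9}/\log^4d\}$ | $\min\{\sqrt d,\ d/R\}$ |
| $d^{8/9}\le R\le d$ | $(d/R)/\log^4(2d/R)$ | $d/R$ |
| $R\ge d$ | $1$ | $1$ |

For the upper bound $1+d/R$, we keep a reserve of Gaussian data. The requests of an adaptive algorithm are answered from the reserve, and each batch replaces what was consumed.

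For the lower bounds, the difficulty is that the adaptive algorithm must succeed for *every* $\theta$, so we cannot assume that $\theta$ encodes a sequential puzzle. We start with a union of balls and add finitely many arms that protrude only slightly from its convex hull. Such an arm can beat the balls only if $\theta$ is almost aligned with it. Hence either a ball contains a good answer, or $\theta$ is close to a valid puzzle.

The first puzzle is a chain of pointers. It gives the bound $\sqrt D/R^2$ and separates $R$ from $R+1$ batches (Theorem 4). The second is a tree code with nearly $d$ sequential steps, which tolerates the corruptions that near-alignment allows (Theorem 5).

### 1.3 Related Works

The closest work is that of Maiti et al. (2026), from which we take the union of balls and the strategy of screening by norms. Meisami (2026) compares deterministic, randomized and adaptive designs for estimating the optimal value. Neither paper proves an identification lower bound specific to $R\ge2$ batches.

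Batched pure exploration has been studied for multi-armed bandits (Agarwal et al., 2017) and in instance-dependent form (Tuynman and Degenne, 2025). Ruan et al. (2021) attain worst-case regret rates for linear bandits with very few batches. Our benchmark is instead the minimax sample complexity of the given set. Kacham and Woodruff (2023) show that low-rank recovery from few noisy linear measurements needs nearly logarithmically many rounds.

Several of our tools come from elsewhere. Splitting a Gaussian observation into independent parts is data thinning (Neufeld et al., 2024). Smith and Thakurta (2022) simulate adaptive Gaussian queries in differential privacy, and Meisami (2026, Lemma 9) uses a one-coordinate simulation. The exchange argument for $D$-optimal designs is classical; see Madan et al. (2019).

Pointer chasing is the standard source of round hierarchies (Nisan and Wigderson, 1993), and Canonne and Gur (2018) combine it with codes in property testing. Tree codes and the analysis of their decoding errors are due to Schulman (1996). The frontier in Appendix C is inspired by the density-restoring arguments of Göös et al. (2017).

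## 2 Results on the Power of Additional Batches

Section 2.1 proves the upper bounds. Sections 2.2 and 2.3 give the two constructions, and Section 2.4 deduces Theorem 1.

### 2.1 Batched Simulation of Adaptive Algorithms

Fix an adaptive algorithm that uses at most $T\ge1$ samples. Put $u:=\lceil T/R\rceil$ and $n:=d(u+1)$. Choose $z_1,\dots,z_n\in\mathcal X$ to maximize the determinant of $V_0:=\sum_iz_iz_i^\top$.

Let $x\in\mathcal X$ and $a:=x^\top V_0^{-1}x$. Replacing $z_i$ by $x$ cannot increase the determinant, so
$$(1+a)(1-z_i^\top V_0^{-1}z_i)+(x^\top V_0^{-1}z_i)^2\le1 .$$
Summing over $i$ gives $(1+a)(n-d)+a\le n$, hence $a\le d/(du+1)<1/u$. Therefore
$$V_0-\sum_{t\le u}x_tx_t^\top\succ0\qquad\text{for all }x_1,\dots,x_u\in\mathcal X. \tag{1}$$

The first batch pulls $z_1,\dots,z_n$ and sets $S:=\sum_iz_iy_i$ and $V:=V_0$. We maintain the invariant that $S\sim\mathcal N(V\theta,V)$, conditionally on the simulated history and the simulated algorithm's seed.

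Suppose that algorithm requests $x$ and $V-xx^\top\succ0$. Draw a fresh $\xi\sim\mathcal N(0,1)$ and return the following answer, with the following updates:
$$y:=x^\top V^{-1}S+\sqrt{1-x^\top V^{-1}x}\;\xi,\qquad S':=S-xy,\qquad V':=V-xx^\top .$$
Conditionally on the simulated past, $(y,S')$ is Gaussian, $y\sim\mathcal N(\langle x,\theta\rangle,1)$, and $\operatorname{Cov}(S,y)=x$. It follows that $\operatorname{Cov}(S',y)=0$ and $S'\sim\mathcal N(V'\theta,V')$. So the answer has the correct law and the invariant is preserved.

By (1), we can answer $u$ requests in this way. If further requests follow, we pull those $u$ arms in one real batch, obtain rewards $y'_t$, and add $\sum_tx_ty'_t$ to $S$. This restores the invariant with $V=V_0$. At most $R-1$ refills occur, and together they use at most $T$ samples. We have proved the following.

**Theorem 2.** *For every adaptive algorithm with at most $T$ samples, there is an $R$-batch algorithm with at most $(1+d/R)T+2d$ samples whose output has the same distribution under every $\theta$.*

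To certify that our lower bound for fixed $R$ is sharp, we also need an auxiliary bound. It follows from (F1), (F2) and a Gaussian-prior calculation in the style of Rusmevichientong and Tsitsiklis (2010).

**Proposition 3.** *For every action set, $N_1\le C\sqrt D\,N_\infty$.*

*Proof.* By the Kiefer–Wolfowitz theorem and a linear change of coordinates, we may assume that all arms have norm at most one and that $A(\lambda)=I/d$ for some $\lambda$. Then $w(\mathcal X)\le\sqrt d\,W$, where $W:=\mathbb Eh_{\mathcal X}(g)$.

Run a PAC algorithm with $T=N_\infty$ samples on $\theta\sim\mathcal N(0,\sigma^2I)$. The posterior covariance $\Sigma$ always satisfies $\Sigma\preceq\sigma^2I$. A pull of $x$ moves the posterior mean by a martingale increment of second moment $\|\Sigma x\|^2/(1+x^\top\Sigma x)\le\sigma^4$. Thus the output satisfies $\mathbb E\langle\widehat x,\theta\rangle^2\le\sigma^2+\sigma^4T$.

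By the Gaussian Poincaré inequality, $h_{\mathcal X}(\theta)$ has variance at most $\sigma^2$. Chebyshev's inequality then gives $\langle\widehat x,\theta\rangle\ge\sigma(W-2)-\varepsilon$ with probability at least $3/4-\delta$. Hence
$$\sigma(W-2)-\varepsilon\le2(\sigma+\sigma^2\sqrt T).$$
Taking $\sigma^2=\varepsilon/\sqrt T$ gives $W\le4+3(\varepsilon^2T)^{1/4}$. By (F1) and (F2),
$$N_1/T\le C\bigl(1+d/(\varepsilon\sqrt T)\bigr)\le C\sqrt D.\qquad\blacksquare$$

### 2.2 Structured Sets for Which One More Batch Yields a Polynomial-Factor Improvement

Let $d$ exceed a sufficiently large absolute constant. Fix integers $m,\ell$ with
$$\sqrt d\le m\le d/\ell,\qquad 2\le\ell\le\sqrt m. \tag{2}$$
Form $\lfloor d/m\rfloor$ consecutive blocks of $m$ coordinates. If any coordinates remain, add the last $m$ coordinates as one more block. Let $\mathcal B$ be the union of the unit balls supported on these blocks. Put $K:=\lfloor d/(m\ell)\rfloor$ and label the first $\ell K\le m$ blocks by pairs $(j,b)\in[\ell]\times\mathbb Z_K$. We call $j$ the *layer* of the block.

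Choose a set of *words* $\mathcal C\subset\{\pm m^{-1/2}\}^m$ with pairwise inner products at most $1/2$ and $|\mathcal C|\ge e^{m/8}$. A greedy choice works, because by Hoeffding's inequality each word excludes at most an $e^{-m/8}$ fraction of the cube. Let $\phi=(\phi_1,\dots,\phi_\ell):\mathcal C\to\mathbb Z_K^\ell$ be the map from Lemma 8.

A sequence $v=(v_1,\dots,v_\ell)\in\mathcal C^\ell$ determines a path of blocks
$$B_j:=(j,b_j),\qquad b_j:=\sum_{i<j}\phi_j(v_i).$$
Put $\alpha:=1/(100\ell)$. The *path arm* $a(v)$ equals $(1+\alpha)v_j/\ell$ on $B_j$ for each $j$, and zero elsewhere. Let $\mathcal X$ consist of $\mathcal B$ and all path arms. Every arm has norm at most one.

**Alignment.** Let $M:=h_{\mathcal B}(\theta)$, the largest block norm. Suppose that a best path arm $a(v)$ has value greater than $M+\varepsilon/2$. Its value is at most $(1+\alpha)M$, so $M>50\ell\varepsilon$. Moreover,
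$$\sum_j\bigl(M-\langle v_j,\theta_{B_j}\rangle\bigr)\le\ell\alpha M=M/100 .$$
Every summand is nonnegative, so $\|\theta_{B_j}-Mv_j\|^2\le M^2/50$ for each $j$. Distinct words are at distance at least one. Hence every word $v'\ne v_j$ satisfies
$$\langle v_j-v',\theta_{B_j}\rangle\ \ge\ \tfrac M2\|v_j-v'\|^2-\tfrac M7\|v_j-v'\|\ \ge\ \tfrac M3\|v_j-v'\|. \tag{3}$$

**The algorithm.** Let $n:=\lceil C(m+\Delta)/(\ell\varepsilon^2)\rceil$. In batch $j\le\ell$, go to the block of layer $j$ determined by the words decoded so far. Pull each of its coordinate vectors $2n$ times, forming two independent estimates of the block. Decode the word that has the largest inner product with the first estimate. In total this uses $O((d\Delta+m^2)/\varepsilon^2)$ samples.

Under the supposition above, (3) shows that the decoded arm is $a(v)$ except with probability $\ell2^me^{-nM^2/18}\le\delta/4$. In all cases, the second estimates give the value of the decoded arm with variance at most $2/(\ell n)$. This value is therefore known within $\varepsilon/8$, except with probability $\delta/4$.

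In parallel, apply Lemma 6. It returns an arm of value at least $M-\varepsilon/4$, together with its value within $\varepsilon/8$. Whether or not the supposition holds, one of the two candidates is $3\varepsilon/4$-best. The candidate with the larger estimate is therefore $\varepsilon$-best.

This proves the upper bounds in the next theorem. The lower bound is proved in Appendix B.

**Theorem 4.** *For all sufficiently large $d$ and all $m,\ell$ satisfying (2), there is a set $\mathcal X\subset\mathbb R^d$ such that, for all $\varepsilon$ and $\delta$,*
$$N_\infty\le C\,\frac{d\Delta+m^2}{\varepsilon^2},\qquad N_\ell\le C\,\frac{d\log(d)\log(d/\delta)+m^2}{\varepsilon^2},$$
*whereas*
$$N_R\ge c\,\frac{\ell-R}{\ell^3}\cdot\frac{dm}{\varepsilon^2}\qquad\text{for every }R<\ell .$$

For example, take $m=\lceil\sqrt d\rceil$, $\ell=R+1$ and constant $\delta$. Then $R$ batches require $\Omega(d^{3/2}/(R^3\varepsilon^2))$ samples, while $O(d\log^2(d)/\varepsilon^2)$ samples suffice with $R+1$ batches.

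### 2.3 A Structured Set for Which the Simulation Is Nearly Optimal

In the previous construction every pointer must be intact. This forces the protrusion $\alpha$ to shrink as the path grows. We now use a code that can recover from damaged pointers.

Let $q$ be a power of two with $q_0\le q\le(d/\Delta)^{1/9}$, where $q_0$ is a large absolute constant. Put
$$\kappa:=\lfloor d/q^5\rfloor,\qquad k:=q^4\kappa,\qquad \Lambda:=\sqrt{q^3\Delta},\qquad \rho:=\Lambda/\sqrt\kappa .$$
Then
$$d/2\le kq\le d,\qquad \kappa\ge q^4\Delta/2,\qquad q\rho^2\le2. \tag{4}$$

Let $\mathbb A:=\mathbb F_2^{\log_2q}$, an alphabet of size $q$. Label $kq$ coordinates by the *grid* $[k]\times\mathbb A$, whose first index is again the layer. Split the layers into $q^4$ blocks of $\kappa$ layers each. Let $\mathcal B$ be the union of the balls of radius $\rho$ supported on these blocks.

Put $\omega:=10\log_2q$. Lemma 9 supplies a code $\Gamma:\mathbb F_2^k\to\mathbb A^k$ in which $\Gamma_j(s)$ depends only on $s_1,\dots,s_j$, with two properties.

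- **(P1)** If $s$ and $s'$ first differ at $i$, then for every $j\ge i$ their codewords differ in more than half of the positions $i,\dots,j$.
- **(P2)** Let $t\ge0$ and $J\subset(t,k]$, and suppose $|J\cap(t,t+u]|\le u/\omega$ for all integers $u\ge1$. For uniform $s$, the symbols $(\Gamma_j(s))_{j\in J}$ are independent and uniform given $s_1,\dots,s_t$.

Call $s$ *padded* if its last $p:=200k/q$ bits vanish. By (P1), the codewords of distinct padded messages differ in more than $100k/q$ positions. Let $z(s)\in\{0,1\}^d$ be the indicator of $\{(j,\Gamma_j(s)):j\in[k]\}$. Define the *code arms* and the action set by
$$a(s):=\Bigl(1+\frac1q\Bigr)\frac{\Lambda}{k}\,z(s),\qquad \mathcal X:=\{e_1,\dots,e_d\}\cup\mathcal B\cup\{a(s):s\text{ padded}\}.$$

A learner who knows $s_1,\dots,s_{j-1}$ needs to inspect only two coordinates of layer $j$. Property (P2) will force a learner who runs far ahead of the known prefix to search among about $q$ coordinates. Section 3 and Appendix C turn these observations into the two bounds below.

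**Theorem 5.** *For every power of two $q$ with $q_0\le q\le(d/\Delta)^{1/9}$, there is a set $\mathcal X\subset\mathbb R^d$ such that, for all $\varepsilon$,*
$$N_\infty\le C\log q\cdot\frac{d\Delta}{\varepsilon^2},\qquad\text{while}\qquad N_R\ge\frac{c\,q}{\log^2q}\cdot\frac{d\Delta}{\varepsilon^2}\quad\text{for all }R\le\frac{c\,d}{q\log q}.$$

### 2.4 Proof of Theorem 1

The upper bounds follow from Theorem 2, (F2) and Proposition 3.

Since $G\ge1$, each lower bound needs proof only when it exceeds a large constant. If $\sqrt D/R^2$ is large, then $m=\lceil\sqrt{d\Delta}\rceil$ and $\ell=2R$ satisfy (2). Theorem 4 gives
$$N_R/N_\infty\ge cm/(R^2\Delta)\ge c\sqrt D/R^2 .$$

If $L$ is large, let $q$ be the largest power of two below $c_1L/\log L$, for a small absolute constant $c_1$. Then $q_0\le q\le(d/\Delta)^{1/9}$ and $R\le d/(L-1)\le cd/(q\log q)$. Theorem 5 gives
$$N_R/N_\infty\ge cq/\log^3q\ge cL/\log^4L.\qquad\blacksquare$$

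## 3 An Algorithm for Sequential Decoding

We prove the upper bound of Theorem 5. The algorithm produces three candidates.

1. Median Elimination (Even-Dar et al., 2002) finds an $\varepsilon/2$-best arm among $e_1,\dots,e_d$. It has error probability $\delta/4$ and uses $O(d\Delta/\varepsilon^2)$ samples.
2. Lemma 6 with $m=\kappa q$ finds an arm of value at least $M-\varepsilon/4$, where $M:=h_{\mathcal B}(\theta)$. It also returns $\widehat M$ with $|\widehat M-M|\le\varepsilon/2$. Since $m\ge\Delta$ and $\rho^2m^2\le d\Delta$, this costs $O(d\Delta/\varepsilon^2)$ samples.
3. Algorithm 1 finds a code arm.

To *probe* a grid coordinate, pull its coordinate vector $n_0:=\lceil Cq\Delta\log(q)/\varepsilon^2\rceil$ times. The probe is positive if the empirical mean exceeds $\widehat M/(2\Lambda)$. A repeated probe reuses its earlier answer.

> **Algorithm 1: Sequential decoding**
>
> For $j=1,\dots,k$:
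>
> - Choose $\widehat s\in\mathbb F_2^{j-1}$ whose encoding is closest in Hamming distance to the $j-1$ symbols recorded so far.
> - Probe $(j,\Gamma_j(\widehat s0))$ and $(j,\Gamma_j(\widehat s1))$. If neither is positive, probe the whole layer.
> - Record a symbol whose probe was positive, or an arbitrary symbol if there is none.
>
> Return $a(s)$ for the padded message $s$ whose codeword is closest to the record. If more than $202k$ probes would be needed, stop and return an arbitrary code arm.

Finally, estimate the value of each candidate within $\varepsilon/8$, with total error probability $\delta/4$, and output the apparent best. The total cost is $O(d\Delta\log(q)/\varepsilon^2)$.

It suffices to show that some candidate is $3\varepsilon/4$-best. The first two candidates ensure this unless an optimal arm is a code arm $a(s)$ of value greater than $M+\varepsilon/2$. We assume this case, condition on the success of Lemma 6, and show that Algorithm 1 returns $a(s)$ except with probability $\delta/4$.

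**Bounding the corruption.** Put $\mu:=M/\Lambda$, and let $\theta'$ equal $\theta$ on the grid and zero elsewhere. Each block has norm at most $M/\rho=\mu\sqrt\kappa$, so $\|\theta'\|^2\le k\mu^2$. Hence $a(s)$ has value at most $(1+1/q)M$, which gives
$$M>q\varepsilon/2,\qquad \mu>\varepsilon/(2\sqrt{q\Delta}).$$
Also $\langle z(s),\theta\rangle\ge k\mu(1-1/q)$, and therefore
$$\|\theta'-\mu z(s)\|^2\le2k\mu^2/q .$$
So at most $32k/q$ grid coordinates differ from $\mu z(s)$ by more than $\mu/4$.

The probe threshold is within $\mu/16$ of $\mu/2$. Draw the probe noise of every grid coordinate in advance. These noises independently exceed $\mu/8$ in absolute value with probability at most $2e^{-n_0\mu^2/128}\le q^{-2}$. The probability that at least $8k/q$ of them do so is at most $(e/8)^{8k/q}\le\delta/4$, by (4).

Call a layer *corrupt* if one of its probes would disagree with $z(s)$. Outside the event just bounded, at most $40k/q$ layers are corrupt. In every other layer the recorded symbol is correct, whatever $\widehat s$ is.

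**Bounding the number of probes.** Call $j$ *bad* if the prefix decoded from the first $j$ recorded symbols is wrong, and let $i$ be its first wrong bit. By (P1), the decoded and true codewords differ in more than half of $[i,j]$. They agree before $i$, and the decoded one is at least as close to the record. Hence at least a quarter of the layers in $[i,j]$ are corrupt.

Take the largest bad $j$, remove its interval, and repeat to the left. This covers all bad indices by disjoint intervals, so there are at most $160k/q$ bad indices. Layer $j$ is scanned in full only if it is corrupt or $j-1$ is bad. The number of probes is thus at most $2k+q\cdot200k/q=202k$.

**Final guarantee.** The record differs from $\Gamma(s)$ in at most $40k/q$ positions. This is less than half the distance between padded codewords, so Algorithm 1 returns $a(s)$. The four error probabilities sum to at most $\delta$. $\blacksquare$

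## 4 Conclusion and Future Works

The polynomial advantage of adaptive sampling holds against algorithms with almost linearly many batches. At constant confidence, the worst-case advantage is $\Theta(\sqrt d)$ for each fixed $R$. It is $d/R$, up to logarithms, for $d^{8/9}\le R\le d$.

We have not determined the gap between these regimes, and we do not claim that the exponent $8/9$ is optimal. It is also open whether polynomially many batches always reduce the gap polynomially below $\sqrt d$. Our decoders are not computationally efficient, and the simulation in Theorem 2 relies on Gaussian noise.

## References

- A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. COLT, 2017.
- C. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 2018.
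- E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT, 2002.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
- M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
- P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
- S. Kakade and A. Ng. Online bounds for Bayesian algorithms. NIPS, 2004.
- V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. COLT, 2019.
- A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- A. Meisami. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.
- A. Neufeld, A. Dharamshi, L. Gao and D. Witten. Data thinning for convolution-closed distributions. *JMLR*, 2024.
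- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- Y. Ruan, J. Yang and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.
- P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
- L. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 1996.
- A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.
- A. Tuynman and R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

## A Technical Lemmas

The first lemma combines the screening strategy of Maiti et al. (2026) with Median Elimination.

**Lemma 6.** *Let $\mathcal B$ be a union of at most $2d/m$ centered balls of radius $\rho$, each supported on $m$ coordinates. Suppose that $\mathcal X\supseteq\mathcal B\cup\{e_1,\dots,e_d\}$. Using $O((d\Delta+\rho^2m(m+\Delta))/\varepsilon^2)$ samples, one can find $x\in\mathcal B$ and $\widehat M$ such that, with probability at least $1-\delta/4$,*
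$$\langle x,\theta\rangle\ge h_{\mathcal B}(\theta)-\varepsilon/4,\qquad|\widehat M-\langle x,\theta\rangle|\le\varepsilon/8 .$$
*If $m\ge800$, two batches suffice when $d\Delta$ is replaced by $d\log(d)\log(d/\delta)$.*

*Proof.* The ball on block $B$ has value $\rho\|\theta_B\|$, which (F3) estimates. In phase $i\ge1$, estimate each surviving value within $\varepsilon_i:=(3/4)^i\varepsilon/48$, with error probability $\delta_i:=2^{-i}\delta/24$. Keep the top half, rounded up, and stop when one block remains.

The best surviving value drops by more than $2\varepsilon_i$ only if its own estimate fails or at least half of the estimates fail. By Markov's inequality this has probability at most $3\delta_i$. So the last block $B$ is $\varepsilon/8$-best, except with probability $\delta/8$. The cost is
$$O\Bigl(\sum_i d\,(8/9)^i(i+\Delta)/\varepsilon^2\Bigr)=O(d\Delta/\varepsilon^2).$$
For the two-batch version, select $B$ using the one-batch estimator in (F3) and a union bound.

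Now pull each coordinate of $B$ exactly $\lceil C\rho^2(m+\Delta)/\varepsilon^2\rceil$ times. The empirical means satisfy $\rho\|\widehat\theta_B-\theta_B\|\le\varepsilon/16$, except with probability $\delta/8$. Return $x=\rho\widehat\theta_B/\|\widehat\theta_B\|$ and $\widehat M=\rho\|\widehat\theta_B\|$. $\blacksquare$

The next lemma is a standard mixture bound from online regression (Kakade and Ng, 2004). It holds for each history separately, so it applies to adaptive measurements.

**Lemma 7.** *Let $M,\tau>0$ and $\gamma:=\mathcal N(0,(M/\sqrt\tau)I)$. If $\sum_t\|u_t\|^2\le\tau$, then the function $F(\vartheta):=\prod_te^{-(y_t-\langle u_t,\vartheta\rangle)^2/2}$ satisfies*
$$\sup_{\|\vartheta\|\le M}F(\vartheta)\le e^{M\sqrt\tau}\int F\,d\gamma .$$

*Proof.* Let $\sigma^2:=M/\sqrt\tau$ and $A:=\sum_tu_tu_t^\top$. The function $F/\int F\,d\gamma$ is the density, relative to $\gamma$, of a Gaussian with precision matrix $\sigma^{-2}I+A$. Bounding that Gaussian by its peak gives
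$$\frac{F(\vartheta)}{\int F\,d\gamma}\le\det(I+\sigma^2A)^{1/2}\,e^{\|\vartheta\|^2/(2\sigma^2)}\le e^{\sigma^2\tau/2+M^2/(2\sigma^2)}=e^{M\sqrt\tau}.\qquad\blacksquare$$

**Lemma 8.** *In the setting of Section 2.2, there is a map $\phi:\mathcal C\to\mathbb Z_K^\ell$ with the following property. Let $\nu\propto e^f$ be a distribution on $\mathcal C$, where $f$ is a polynomial of degree at most two. Then the law of $\phi$ under $\nu$ is within total variation distance $K^\ell m^2\sqrt{\|\nu\|_\infty}$ of uniform.*

*Proof.* Quadratic threshold sets have VC dimension at most $(m+1)^2$. By Sauer's lemma they cut out at most $e^{O(m^3)}$ subsets $S$ of $\mathcal C$. For a uniformly random $\phi$ and fixed $S$ and $\beta$, Hoeffding's inequality gives
$$\bigl||S\cap\phi^{-1}(\beta)|-K^{-\ell}|S|\bigr|\le m^2\sqrt{|S|},$$
except with probability $2e^{-2m^4}$. Since $K^\ell\le m^{\sqrt m}$, some $\phi$ satisfies all these inequalities.

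Apply them to $S_y:=\{v:\nu(v)>y\}$ and integrate over $y$. Since $\int_0^\infty|S_y|\,dy=1$, the Cauchy–Schwarz inequality yields
$$|\nu(\phi=\beta)-K^{-\ell}|\le m^2\int_0^{\|\nu\|_\infty}\sqrt{|S_y|}\,dy\le m^2\sqrt{\|\nu\|_\infty}.$$
Summing over $\beta$ completes the proof. $\blacksquare$

**Lemma 9.** *For every power of two $q\ge256$ and every $k$, a code with (P1) and (P2) exists.*

*Proof.* Draw $g_0,\dots,g_{k-1}$ independently and uniformly from $\mathbb A$, and put $\Gamma_j(s):=\sum_{i\le j}s_ig_{j-i}$. By linearity and shift invariance, it suffices to check (P1) for $s'=0$ and $s_1=1$, and (P2) for $t=0$.

For a fixed prefix of length $u$ with $s_1=1$, the first $u$ symbols are independent and uniform. At least half of them vanish with probability at most $2^uq^{-u/2}$. Thus (P1) fails with probability at most $\frac12\sum_{u\ge1}(4/\sqrt q)^u\le1/6$.

If (P2) fails, there are $u$ and $\lambda_1,\dots,\lambda_u\in\mathbb A$ such that $\sum_j\langle\lambda_j,\Gamma_j(s)\rangle=0$ for all $s$. Here $\lambda_u\ne0$ and at most $u/\omega$ of the $\lambda_j$ are nonzero, so $u\ge\omega\ge80$. For each $u$, the number of such sequences is at most $(e\omega q)^{u/\omega}\le2^{u/2}$.

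Fix one sequence. The coefficient of $s_i$ is $\langle\lambda_u,g_{u-i}\rangle$ plus a function of $g_0,\dots,g_{u-i-1}$. The $u$ coefficients are therefore independent uniform bits, and all vanish with probability $2^{-u}$. So (P2) fails with probability at most $\sum_{u\ge80}2^{-u/2}<1/2$. $\blacksquare$

## B Batched Lower Bound for the Pointer Construction

Put $M:=200\ell\varepsilon$. On each labelled block $B$ let $\theta_B:=MV_B$, where the $V_B$ are independent uniform words. Set all other coordinates to zero. Starting from $(1,0)$ and following the words $V_B$ defines the *true path* $B_1,\dots,B_\ell$.

The arm of the true path has value $M+2\varepsilon$, while arms in $\mathcal B$ have value at most $M$. Any other path arm loses at least $M/(2\ell)=100\varepsilon$ at its first wrong word. So the true path arm is the only $\varepsilon$-best arm.

Fix an algorithm with $R<\ell$ batches and at most $N$ samples. By conditioning on its seed, we may assume it is deterministic. Let $\mathcal H_r$ be the history of the first $r$ batches.

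**Unopened blocks stay hidden.** Put $\tau:=(m/(16M))^2$. The *opening time* $T_B$ is the first batch by the end of which $\sum_t\|(x_t)_B\|^2>\tau$, or $\infty$ if there is none. At most $N/\tau$ labelled blocks are ever opened. The event $\{T_B\le r\}$ is determined by $\mathcal H_{r-1}$.

Let $\nu_{B,r}$ be the law of $V_B$ given $\mathcal H_r$ and all other words. It has the form required by Lemma 8. Condition on the other words, and let $f_v$ be the density of $\mathcal H_r$ when $V_B=v$. On $\{T_B>r\}$, Lemma 7 bounds every $f_v$ by $e^{m/16}$ times one probability density. Therefore
$$\mathbb E\bigl[\mathbf 1\{T_B>r\}\|\nu_{B,r}\|_\infty\bigr]=\frac1{|\mathcal C|}\,\mathbb E\int_{\{T_B>r\}}\max_vf_v\ \le\ e^{-m/16}. \tag{5}$$
Let $\chi_{B,r}$ be the total variation distance from uniform of the law of $\phi$ under $\nu_{B,r}$. Lemma 8 and Jensen's inequality give
$$\mathbb E\bigl[\mathbf 1\{T_B>r\}\chi_{B,r}\bigr]\le\zeta:=m^{\sqrt m+2}e^{-m/32}. \tag{6}$$

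**Few steps are lucky.** Call $j\in[\ell-1]$ *lucky* if $T_{B_{j+1}}\le\max_{i\le j}T_{B_i}\le R$. Let $p_j(r)$ be the fraction of blocks in layer $j$ with opening time at most $r$.

Fix a layer $i$, a block $B$ in that layer, and $r\in[R]$. For $j\ge i$ define
$$F:=\{B_i=B,\ T_B=r,\ T_{B_{i'}}<r\text{ for all }i'<i\},\qquad F_j:=F\cap\{T_{B_{i+1}},\dots,T_{B_j}\le r\}.$$
Let $\mathcal G$ be generated by $\mathcal H_{r-1}$ and all words other than $V_B$. Both $F$ and the numbers $p_j(r)$ are $\mathcal G$-measurable.

On $F$ and given $\mathcal G$, each pointer $b_j$ with $j>i$ equals $\phi_j(V_B)$ plus a function of the earlier pointers. If $\phi(V_B)$ were uniform, these pointers would be independent and uniform. Hence
$$\Bigl|\mathbb P(F_j\mid\mathcal G)-\mathbf 1_F\prod_{i<j'\le j}p_{j'}(r)\Bigr|\le\mathbf 1_F\,\chi_{B,r-1}.$$
Using this for $j$ and $j+1$, together with (6), gives
$$\mathbb P(F_{j+1})\le\mathbb E[\mathbf 1_{F_j}\,p_{j+1}(R)]+2\zeta .$$

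Now fix $j$ and vary $(i,B,r)$ with $i\le j$. There are at most $m^2$ choices. The corresponding events $F_j$ are disjoint, and the union of the events $F_{j+1}$ is the event that $j$ is lucky. So $j$ is lucky with probability at most $\mathbb Ep_{j+1}(R)+2m^2\zeta$. Summing over $j$,
$$\mathbb E[\text{number of lucky steps}]\le\frac{N}{K\tau}+2m^3\zeta. \tag{7}$$

**Conclusion.** If all path blocks are opened, the running maximum of their opening times increases at most $R-1$ times. At least $\ell-R$ steps are then lucky. On the other hand, by (5), the probability of succeeding while some path block is unopened is at most $me^{-m/16}$.

By (7) and Markov's inequality, the success probability is at most
$$\frac{N}{(\ell-R)K\tau}+2m^3\zeta+me^{-m/16}.$$
The last two terms tend to zero as $d$ grows. A PAC algorithm therefore needs
$$N\ge\tfrac12(\ell-R)K\tau\ge c\,\frac{(\ell-R)\,dm}{\ell^3\varepsilon^2}.\qquad\blacksquare$$

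## C Batched Lower Bound for the Code Construction

Put $H:=\lfloor k/(32\omega)\rfloor$, which is of order $d/(q\log q)$. We first treat exact queries and then reduce the bandit problem to them.

### C.1 Exact Queries

A *query* $(j,a)\in[k]\times\mathbb A$ asks whether $\Gamma_j(s)=a$.

**Lemma 10.** *Let $s$ be uniform in $\mathbb F_2^k$. An algorithm that makes at most $Q:=Hq/16$ queries in at most $H$ batches outputs $s$ with probability at most $2e^{-H}$.*

*Proof.* We may assume the algorithm is deterministic and respects its budgets for every sequence of answers. Number its queries in order. For the analysis we mark certain queries, together with their layers, and move a frontier that starts at $t'_0=0$.

Batch $r$ is processed in three steps.

1. Start from $t=t'_{r-1}$. While some interval $(t,t+u]$ contains more than $u/(2\omega)$ marked layers, add the least such $u$ to $t$. Call the result $t_r$.
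2. Go through the queries of the batch. When $i$ marks have been made in this batch, a query $(j,a)$ is *eligible* if layer $j$ is unmarked and $j>t_r+2\omega(i+1)$. Mark every eligible query whose answer is yes.
3. If the batch produced $H_r$ marks, put $t'_r:=t_r+2\omega(H_r+1)$.

We stop this process as soon as there are $H$ marks. It has three properties.

**(a)** The frontier never exceeds $6\omega H\le k/4$. Step 1 passes each mark at most once, so it moves the frontier by at most $2\omega H$ in total. Step 3 moves it by at most $4\omega H$ in total.

**(b)** After step 2, each interval $(t_r,t_r+u]$ contains at most $u/\omega$ marked layers. The old marks and the new marks each contribute at most half of this.

**(c)** After a completed batch, a query of that batch with $j>t'_r$ has answer yes exactly when it equals a marked pair. So the marks and the first $t'_r$ bits of $s$ determine all answers of the batch.

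We claim that for each fixed $I\subset[Q]$ with $|I|\le H$,
$$\mathbb P(\text{the marked queries are exactly those numbered by }I)\le q^{-|I|}. \tag{8}$$

To prove this, define a *replay* for every $s$. It marks exactly the queries numbered by $I$, and aborts if one of them is ineligible. It answers queries with $j\le t'_r$ truthfully, and answers any other query yes exactly when that query equals a marked pair. By (c), it agrees with the real run on the event in (8).

In the replay, $t_r$ is a stopping time for the bits of $s$. Let $\mathcal F_r$ be generated by the bits up to that time. The queries and marks through batch $r$ are $\mathcal F_r$-measurable, as is the event that the replay has aborted by then.

Let $Y_r:=q^{H_1+\dots+H_r}$ if the replay has not aborted through batch $r$ and all its marked pairs are correct. Otherwise let $Y_r:=0$. Set $Y_0:=1$, and keep $Y_r$ constant after the replay ends.

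Unless the replay aborts, it also satisfies (b). By (P2), the symbols in marked layers beyond $t_r$ are then independent and uniform given $\mathcal F_r$. The correctness of the other marks is $\mathcal F_r$-measurable. So the $H_r$ new marks are all correct with conditional probability $q^{-H_r}$, independently of the correctness of the old ones. Thus
$$\mathbb E[Y_r\mid\mathcal F_r]\le\mathbb E[Y_{r-1}\mid\mathcal F_r],$$
and $\mathbb EY_r\le1$ for all $r$. On the event in (8), the final value of $Y_r$ is $q^{|I|}$. This proves (8).

By (8), the real run makes $H$ marks with probability at most $\binom QHq^{-H}\le(e/16)^H\le e^{-H}$. If it makes fewer, then (a) and (c) show that its output is determined by $I$ and the first $k/4$ bits of $s$. There are at most
$$(eQ/H)^H\,2^{k/4}\le q^H2^{k/4}\le2^{k/2}$$
such outputs. The success probability is therefore at most $e^{-H}+2^{-k/2}\le2e^{-H}$. $\blacksquare$

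### C.2 Reduction from Gaussian Rewards

Let $s$ be a uniform padded message. Put $\theta:=\mu z(s)$ with $\mu:=2\varepsilon/\sqrt{q\Delta}$.

The arm $a(s)$ has value $2q\varepsilon+2\varepsilon$. Ball arms and coordinate arms have value at most $2q\varepsilon$, and every other code arm loses at least $200\varepsilon$. A successful algorithm must therefore identify $s$.

Consider an algorithm with at most $H$ batches and at most
$$N:=\frac{H^2q}{128\,k\mu^2}$$
samples. By (4), $N$ is of order $qd\Delta/(\varepsilon^2\log^2q)$. Let $P_0$ be its success probability. We modify the feedback twice.

**Ball arms and code arms.** These arms have norm at most $\rho$, so their squared norms sum to at most $\tau:=N\rho^2$ over the run. By (4),
$$\|\theta\|^2\tau=H^2q\rho^2/128\le(H/8)^2 .$$
Answer all pulls of these arms using a single independent vector in place of $\theta$. Draw this vector from the law $\gamma$ of Lemma 7 with $M=\mu\sqrt k$, which does not depend on $s$. Let $P_1$ be the new success probability.

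Condition on $s$, the seed, and the reward sequences of all coordinate arms. Lemma 7 then compares the densities of the two histories and gives
$$P_0\le e^{H/8}P_1 .$$

**Early pulls of coordinate arms.** Let $n_1:=\lfloor H/(8k\mu^2)\rfloor$. In addition, replace the first $n_1$ rewards of each coordinate arm by pure noise. Let $P_2$ be the resulting success probability.

These rewards can be drawn in advance. The likelihood ratio of the original table to the noise table has second moment $e^{n_1\|\theta\|^2}\le e^{H/8}$. The Cauchy–Schwarz inequality gives
$$P_1\le e^{H/16}\sqrt{P_2}.$$

**Conclusion.** The feedback now depends on $s$ only through coordinate arms that are pulled more than $n_1$ times. There are at most $N/(n_1+1)\le Hq/16$ such arms. Each needs at most one exact query, made in the batch where its count first exceeds $n_1$.

Lemma 10 therefore applies. Conditioning a uniform message on being padded increases probabilities by a factor of at most $2^p$. For $q\ge q_0$ we obtain
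$$P_2\le2^{p+1}e^{-H}\le e^{-7H/8}.$$
Combining the three inequalities gives $P_0\le e^{-H/4}<1/2$. The algorithm is not PAC, which proves the lower bound of Theorem 5. $\blacksquare$
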